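# Automated Efficient Estimation in Definable Models without Differentiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient estimation can be automated when a model has a score function and an invertible Fisher information. Probabilistic programs with branches, moving supports or unbounded densities often have neither, and such models have been analyzed one class at a time. This paper gives a single efficiency theory for models that are identifiable on a compact finite-dimensional parameter set, are Hölder continuous in Hellinger distance, and have a density definable in $\mathbb R_{\rm an,exp}$. Definability holds for every density written with arithmetic, $\exp$, $\log$ and comparisons, and for the marginals of semialgebraic latent variable models.

We prove that at almost every parameter such a model has a limit experiment, and that this experiment is invariant under a nilpotent Lie group. The group need not be commutative. At almost every parameter where a bounded definable target has nonzero gradient, the posterior mean attains the exact local asymptotic minimax squared error, and credible intervals have asymptotically exact coverage. Neither procedure needs to know the rate of convergence. The main tool is a theorem that integrals of nonnegative definable functions are definable up to any prescribed relative error.

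## 1. Introduction

Constructing an efficient estimator has traditionally required a derivation for each new model and target. Agrawal, Witty, Zane and Bingham (2024) showed that in smooth parametric models this derivation can be replaced by automatic differentiation and simulation. Their Monte Carlo efficient influence function (MC-EIF) multiplies the gradient of the target, an estimated inverse Fisher information, and the score. The goal is that anyone who can write a model as a probabilistic program obtains an efficient estimator without further analysis.

Very short programs already fall outside this approach. For $X\sim\mathrm{Uniform}(0,\phi)$ and target $\phi$, automatic differentiation reports the score $-1/\phi$ on the support, so the MC-EIF formula gives the constant $-\phi$. The best estimators in this model converge at rate $N^{-1}$ and are not Gaussian. Kinks, poles and thresholds produce other rates, which can differ between directions and vary with the parameter. Existing theory describes efficiency in such a model only after an analyst has found these rates and the limiting likelihood ratio.

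**Contributions.** We show that this analysis can be skipped for a large class of models. We replace differentiability by *definability*, a condition that can be read off the formula for the density. Assume also that the model is identifiable and Hölder continuous on a compact parameter set of fixed dimension. Then the following hold at almost every parameter where the target has nonzero gradient.

1. The model has a limit experiment. It is indexed by a nilpotent Lie group, it is invariant under that group, and the target converges to a homomorphism (Theorem 3.2). The Gaussian shift is one commutative case. An elementary model in the plane yields the Heisenberg group (Proposition 5.1).
2. The posterior mean attains the exact local minimax squared error, and credible intervals have exact asymptotic coverage (Theorem 4.1). Both can be approximated by Monte Carlo (Proposition 4.2).
3. The optimal rate is $N^{-\gamma/2}$ times a slowly varying factor, with $\gamma\ge1$. If $\gamma=1$, the posterior mean has an efficient influence function. If $\gamma>1$, no sample average attains the rate (Proposition 4.3).

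**Outline.** Section 1.1 reviews related work and Section 2 sets up the problem. Section 3 states the structure theorem, and Section 4 applies it to estimation. Section 5 gives examples. All proofs are in Appendix A.

### 1.1 Related Work

Ibragimov and Has'minskii (1981) proved that Bayes estimators are efficient once a normalization and a limiting likelihood ratio process are supplied and suitable Hellinger bounds are checked. They carried this out for several types of jumps and singularities. Ghosal, Ghosh and Samanta (1995) studied the posterior in that framework. Smith (1985), Hirano and Porter (2003), and Chernozhukov and Hong (2004) treated particular classes of models with parameter-dependent support. Our treatment of the posterior follows the method of Ibragimov and Has'minskii. What is new is that the normalization and the limit are proved to exist without being computed.

Le Cam (1973) showed that limit experiments obtained by rescaling a Euclidean parameter at a common rate are translation invariant almost everywhere. Strasser (1985a) studied their scale invariance. Both take the convergence as a hypothesis. We prove convergence, and the appropriate rescaling turns out not to be commutative in general. Our normalization of the target is the Hellinger modulus of Donoho and Liu (1991). Singular learning theory (Watanabe, 2009) is complementary to this paper, since it studies the exceptional parameters of models with analytic likelihoods.

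The idea that unique tangent spaces are groups comes from metric geometry (Le Donne, 2011; Le Donne and Nicolussi Golo, 2021). For the algebraic step we use a theorem of Hazod and Siebert (1986). Integrals of globally subanalytic functions are described exactly by Comte, Lion and Rolin (2000) and Cluckers and Miller (2011). Their class does not contain the square roots and exponentials that we need to integrate. Our approximate integration theorem adapts Rosenlicht's (1983) argument for Hardy fields of finite rank to families with parameters. Nguyen, Westerhout and Guo (2026) use definability to study rates for nonsmooth sample average approximations.

## 2. Problem Statement

### 2.1 Overview of Local Asymptotics

**General Problem.** We observe $X_1,\dots,X_N$ i.i.d. from a law $P_\phi$ on $\mathbb R^D$ with density $p_\phi$, where $\phi\in\Phi\subset\mathbb R^p$. We estimate a scalar $\psi(\phi)$. The dimensions $p$ and $D$ are fixed. Write
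$$H(\phi,\phi')^2=\int(\sqrt{p_\phi}-\sqrt{p_{\phi'}})^2dx,\qquad B(\phi,\epsilon)=\{\phi'\in\Phi:H(\phi,\phi')\le\epsilon\}.$$
The *volume* and the *modulus* are
$$V(\phi,\epsilon)=\mathrm{Leb}\,B(\phi,\epsilon),\qquad \omega(\phi,\epsilon)=\tfrac12\Big(\sup_{B(\phi,\epsilon)}\psi-\inf_{B(\phi,\epsilon)}\psi\Big).$$
Parameters at distance of order $N^{-1/2}$ cannot be told apart with certainty. An estimator is *efficient* if it asymptotically minimizes the worst-case squared error over $B(\phi,R/\sqrt N)$ as $R\to\infty$.

**Limit Experiments.** An experiment is a family $\{Q_g\}$ of laws. Its Hellinger transforms are the numbers $\int\prod_j(dQ_{g_j})^{z_j}$, where the finitely many $z_j$ are positive and sum to one. Two experiments are *equivalent* if these numbers agree, and experiments *converge* if these numbers converge.

We use three standard facts (Le Cam, 1986; Strasser, 1985b). It suffices to consider rational $z$. A pointwise limit of Hellinger transforms comes from an experiment. Convergence of experiments implies finite-dimensional convergence of the likelihood ratio processes.

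### 2.2 Definable Models

**Definition 2.1.** A subset of $\mathbb R^k$ is *definable* if it can be obtained by finitely many Boolean operations and projections from equations and inequalities involving polynomials, $\exp$, and analytic functions restricted to compact boxes. A function is definable if its graph is.

These sets form the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries, Macintyre and Marker, 1994). Any formula built from arithmetic, powers, $\exp$, $\log$, maxima and comparisons is definable. So is the marginal density obtained by integrating latent variables out of a semialgebraic, or globally subanalytic, joint density (Cluckers and Miller, 2011). A variable with finitely many values can be included by spreading each value over a unit interval.

### 2.3 The Problem: Finding the Limit is Hard

The classical route to an efficient estimator is to guess local coordinates, compute the limit experiment, and solve the decision problem in the limit. For a program with several interacting singularities, it is not evident that a limit exists or that any rate of convergence is exact. We seek conditions that guarantee both and can be checked without finding either.

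## 3. Limit Experiments of Definable Models

### 3.1 Assumptions

**Assumption 1.** The set $\Phi$ is compact and definable, with nonempty interior. The target $\psi$ is bounded and definable. There is a definable $q\ge0$ on $\Phi\times\mathbb R^D$ with $0<\int q(\phi,x)dx<\infty$ and $p_\phi\propto q(\phi,\cdot)$.

**Assumption 2.** The map $\phi\mapsto P_\phi$ is injective, and $H(\phi,\phi')\le C|\phi-\phi'|^\kappa$ for some $C,\kappa>0$.

The normalizing constant need not be definable. The support may move, the density may be unbounded, and the Fisher information may be infinite everywhere.

Let $\Phi_0$ be the set of interior points near which $\psi$ is continuously differentiable with nonzero gradient. At almost every other point $\psi$ is locally constant. We say that a property holds for *generic* $\phi^*$ if it holds on $\Phi_0$ outside a countable union of definable sets of dimension less than $p$. Such a union has Lebesgue measure zero.

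### 3.2 Approximating Integrals

Hellinger distances are integrals, and integration does not preserve definability. The next result shows that it does so approximately. Call a function $F$ with values in $[0,\infty]$ *tame* if for every $\delta>0$ there is a definable $F_\delta$ with $e^{-\delta}F_\delta\le F\le e^\delta F_\delta$.

**Theorem 3.1.** *If $f:\mathbb R^k\times\mathbb R^m\to[0,\infty]$ is definable, then $t\mapsto\int f(t,x)\,dx$ is tame.*

The error is relative and uniform in $t$. The approximation therefore remains accurate for Hellinger distances that tend to zero at an unknown rate.

### 3.3 The Structure Theorem

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold. For generic $\phi^*$ there exist:*

- *a simply connected nilpotent Lie group $\mathbb G$, with a proper left-invariant metric $d$ inducing its topology and a one-parameter group of automorphisms $\Delta_t$, $t>0$, that multiply distances by $t$;*
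- *an experiment $\{Q_g\}_{g\in\mathbb G}$ that is equivalent to $\{Q_{ug}\}_g$ for every $u\in\mathbb G$, and for which $\{Q_g^{\otimes k}\}_g$ is equivalent to $\{Q_{\Delta_{\sqrt k}g}\}_g$ for every $k$;*
- *a number $\gamma\ge1$ and a nonzero continuous homomorphism $\ell:\mathbb G\to\mathbb R$ with $\ell\circ\Delta_t=t^\gamma\ell$.*

*The modulus $\omega(\phi^*,\cdot)$ is regularly varying at $0$ with index $\gamma$. For every sequence $\phi_N\to\phi^*$ there are maps $\sigma_N:\mathbb G\to\Phi$, with $\sigma_N(e)=\phi_N$, such that:*

1. *$\sqrt N H(\sigma_Ng,\sigma_Ng')\to d(g,g')$ uniformly on bounded sets. For each $R$, the image of the ball of radius $R+1$ is $o(N^{-1/2})$-dense in $B(\phi_N,R/\sqrt N)$.*
2. *The experiments $\{P_{\sigma_Ng}^{\otimes N}\}_g$ converge to $\{Q_g\}_g$.*
3. *$[\psi(\sigma_Ng)-\psi(\phi_N)]/\omega(\phi_N,N^{-1/2})\to\ell(g)$ uniformly on bounded sets.*

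The first property says that no local alternative is left out of the limit.

The idea of the proof is that definable quantities cannot oscillate as the scale shrinks. At a generic point, the limit is therefore the same along all sequences of base points and scales. Moving the base point gives translations, and changing the scale gives dilations.

## 4. Automated Efficient Inference

### 4.1 The Posterior Mean

Fix a continuous positive prior density $\pi$ on $\Phi$. Let $\Pi_N$ be the posterior, and set
$$\hat\psi_N=\int\psi\,d\Pi_N,\qquad \mathcal C_N=\{t:\ \alpha/2\le\Pi_N(\psi\le t)\le1-\alpha/2\}.$$
Let $\mu$ be Haar measure on $\mathbb G$. Let $Z(g)$ be a measurable version of the likelihood ratio of $Q_g$ to $Q_e$, under $Q_e$. The error of the Pitman estimator in the limit experiment is
$$\xi=\frac{\int\ell(g)Z(g)\,\mu(dg)}{\int Z(g)\,\mu(dg)}.$$

**Theoretical Guarantees.** Write $\omega_N=\omega(\phi^*,N^{-1/2})$ and $B_R=B(\phi^*,R/\sqrt N)$.

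**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold and $\phi^*$ is generic. Then $0<\mathbb E\xi^2<\infty$, and the following hold.*

1. *Under $P_{\phi_N}^{\otimes N}$, for every $\phi_N\to\phi^*$,*
$$\frac{\hat\psi_N-\psi(\phi_N)}{\omega(\phi_N,N^{-1/2})}\Rightarrow\xi,$$
*and all moments converge.*
2. *With the infimum taken over all estimators $T$,*
$$\lim_{R\to\infty}\liminf_{N\to\infty}\ \inf_T\sup_{\phi\in B_R}\omega_N^{-2}\,\mathbb E_\phi(T-\psi(\phi))^2=\mathbb E\xi^2 .$$
*For every $R$, the normalized maximal risk of $\hat\psi_N$ over $B_R$ converges to this value.*
3. *For every $\phi_N\to\phi^*$, $P_{\phi_N}^{\otimes N}(\psi(\phi_N)\in\mathcal C_N)\to1-\alpha$.*

The group, the rate and the limit law appear only in the guarantee. They are not inputs to the procedure.

### 4.2 Monte Carlo Implementation

When $p_\phi(x)$ can be evaluated, the posterior can be replaced by likelihood weighting, a basic inference routine of probabilistic programming systems.

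> **Algorithm 1.** Monte Carlo efficient estimator
>
> **Input:** target $\psi$, prior $\pi$, data $X_1,\dots,X_N$, number of draws $M$
>
> 1. Draw $\phi^{(1)},\dots,\phi^{(M)}$ independently from $\pi$.
> 2. Give $\phi^{(m)}$ weight proportional to $\prod_np_{\phi^{(m)}}(X_n)$. If all weights vanish, use equal weights.
>
> **Return:** $\hat\psi_N$ and $\mathcal C_N$ computed with this weighted sample in place of $\Pi_N$.

**Proposition 4.2.** *In the setting of Theorem 4.1, suppose $M\,V(\phi_N,N^{-1/2})\to\infty$, which holds if $M/N^{p/(2\kappa)}\to\infty$. Then the output of Algorithm 1 has the limit law in part 1 and the coverage in part 3.*

This cost is polynomial in $N$ for a fixed model, but the exponent grows with $p$.

### 4.3 When Influence Functions Exist

The exponent $\gamma$ determines whether the classical picture survives.

**Proposition 4.3.** *In the setting of Theorem 4.1:*

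1. *If $\gamma=1$, then $\xi\sim\mathcal N(0,1/4)$. There are functions $\varphi_N$, centered under $P_{\phi^*}$, such that under $P_{\phi^*}^{\otimes N}$*
$$\hat\psi_N-\psi(\phi^*)=\frac1N\sum_{n=1}^N\varphi_N(X_n)+o_P(\omega_N).$$
2. *If $\gamma>1$, then for any deterministic functions $\varphi_N$, the average $S_N=N^{-1}\sum_n\varphi_N(X_n)$ satisfies*
$$\lim_{R\to\infty}\liminf_{N\to\infty}\sup_{\phi\in B_R}\omega_N^{-2}\,\mathbb E_\phi(S_N-\psi(\phi))^2=\infty .$$

Part 1 holds even when some nuisance directions have infinite Fisher information.

## 5. Examples

**Regular Models.** Suppose the model is differentiable in quadratic mean at $\phi^*$, with invertible information $I$. Then $\gamma=1$ and $\omega_N^2/4\sim\nabla\psi^\top I^{-1}\nabla\psi/N$. We recover the bound targeted by MC-EIF.

**Rates that Vary with the Parameter.** Take the shifted gamma family $q(\phi,x)=(x-m)^{k-1}e^{-(x-m)}\mathbf 1\{x>m\}$, with $(m,k)$ in a compact rectangle in $\mathbb R\times(0,\infty)$. The optimal rate for $m$ is known to be $N^{-1/k}$ when $k<2$ and $N^{-1/2}$ when $k>2$ (see Smith, 1985). Theorem 4.1 covers both regimes with one procedure.

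**A Noncommutative Limit.** Let $\rho(u,w)=(u^4+w^2)^{1/4}$. Consider the program that draws $(U,W)$ from the density proportional to $\rho^{-2}e^{-\rho^4}$ and returns
$$X=(U+a,\ W+bU+c),\qquad \phi=(a,b,c)\in[-1,1]^3.$$

**Proposition 5.1.** *With $\psi=a$, this model satisfies Assumptions 1 and 2, and at every generic point $\mathbb G$ is the three-dimensional Heisenberg group.*

Thus nilpotent groups cannot be replaced by vector spaces in Theorem 3.2.

## 6. Conclusion

For definable, identifiable, Hölder continuous models on a compact parameter set, an exact efficiency bound exists at almost every parameter where the target has nonzero gradient, and one model-independent procedure attains it. Influence functions describe the case $\gamma=1$ of this theory.

The results have three limits. They concern fixed dimension, whereas Agrawal et al. (2024) also study growing $p$. They say nothing about the exceptional parameters. Finally, integrating out latent variables with non-subanalytic densities can destroy definability, so not every probabilistic program is covered.

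## References

Agrawal, R., Witty, S., Zane, A., and Bingham, E. (2024). Automated efficient estimation using Monte Carlo efficient influence functions. arXiv:2403.00158.

Bickel, P., Klaassen, C., Ritov, Y., and Wellner, J. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Burago, D., Burago, Y., and Ivanov, S. (2001). *A Course in Metric Geometry*. AMS.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* 72.

Christensen, J. P. R. (1970). On some measures analogous to Haar measure. *Math. Scand.* 26.

Cluckers, R. and Miller, D. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156.

Comte, G., Lion, J.-M., and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44.

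Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

van den Dries, L. (1997). T-convexity and tame extensions II. *J. Symbolic Logic* 62.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L., Macintyre, A., and Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140.

Ghosal, S., Ghosh, J. K., and Samanta, T. (1995). On convergence of posterior distributions. *Ann. Statist.* 23.

Hazod, W. and Siebert, E. (1986). Continuous automorphism groups on a locally compact group contracting modulo a compact subgroup and applications to stable convolution semigroups. *Semigroup Forum* 33.

Hirano, K. and Porter, J. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica* 71.

Hofmann, K. H. and Morris, S. (2007). *The Lie Theory of Connected Pro-Lie Groups*. EMS.

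Ibragimov, I. and Has'minskii, R. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kivioja, V. and Le Donne, E. (2017). Isometries of nilpotent metric groups. *J. Éc. polytech. Math.* 4.

Le Cam, L. (1973). Sur les contraintes imposées par les passages à la limite usuels en statistique. *Proc. 39th Session of the ISI*.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Le Donne, E. (2011). Metric spaces with unique tangents. *Ann. Acad. Sci. Fenn. Math.* 36.

Le Donne, E. and Nicolussi Golo, S. (2021). Metric Lie groups admitting dilations. *Ark. Mat.* 59.

Nguyen, H. D., Westerhout, J., and Guo, X. (2026). On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.

Rosenlicht, M. (1983). The rank of a Hardy field. *Trans. Amer. Math. Soc.* 280.

Siebert, E. (1986). Contractive automorphisms on locally compact groups. *Math. Z.* 191.

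Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72.

Strasser, H. (1985a). Scale invariance of statistical experiments. *Probab. Math. Statist.* 5.

Strasser, H. (1985b). *Mathematical Theory of Statistics*. de Gruyter.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

## A. Proofs

We use cell decomposition and dimension theory for o-minimal structures freely (van den Dries, 1998). The constants $c,C$ may change from line to line.

### A.1 Proof of Theorem 3.1

In an elementary extension of $\mathbb R_{\rm an,exp}$, write $a\preceq b$ if $|a|\le n|b|$ for some integer $n$. Write $a\asymp b$ if $a\preceq b\preceq a$, and $a\prec b$ if $b\preceq a$ fails. Let $\mathbb R_{\rm an}$ be the structure without $\exp$. We need two facts.

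**(F1)** Every definable function is given piecewise by terms built from polynomials, restricted analytic functions, $\exp$ and $\log$ (van den Dries, Macintyre and Marker, 1994).

**(F2)** Let $K$ be a model of the theory of $\mathbb R_{\rm an}$ that is the definable closure of a submodel $\mathcal M$ and $r$ further elements. Then $K^\times/\!\asymp$, modulo the classes of elements of $\mathcal M^\times$, has rational rank at most $r$. This is the valuation inequality (van den Dries, 1997).

**Lemma A.1.** *Let $\mathcal M$ be an elementary extension of $\mathbb R_{\rm an,exp}$, and let $x\notin\mathcal M$ lie in an elementary extension of $\mathcal M$. If $f$ is $\mathcal M$-definable and $f(x)>0$, there is an $\mathcal M$-definable $g$ such that $g'(x)/f(x)-1\prec1$.*

*Proof.* Any $\mathcal M$-definable property of $x$ holds on an $\mathcal M$-definable open interval containing $x$. We may therefore identify $\mathcal M$-definable functions with their values at $x$, and differentiate these values.

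Call $h\ne0$ *new* if $h\not\asymp m$ for all $m\in\mathcal M$, and put $h^\dagger=h'/h$. It suffices to find $g$ with $g'\neq0$ such that $f/g'$ is not new. Indeed, if $f/g'\asymp m$, we multiply $g$ by $m$ and by the standard part of $f/(mg')$. If $f$ is not new, $g=x$ works. So assume that $f$ is new.

*Step 1: if $h$ is new and $u\preceq1$, then $u'\prec h^\dagger$.* Otherwise $|h^\dagger|\le n|u'|$ and $|u|\le n$ for some integer $n$. These inequalities hold on an $\mathcal M$-definable interval around $x$, on which we may take $u$ monotone, $h$ nonzero, and both $C^1$. Then $\log|h|$ varies by at most $2n^2$ on the interval. The interval contains some $x_0\in\mathcal M$, so $h\asymp h(x_0)\in\mathcal M$. This is a contradiction. Taking $u=0$ shows in particular that $h^\dagger\ne0$.

*Step 2: a differential field of finite rank.* By (F1), there are $e_1,\dots,e_r$ with the following properties. Let $K_i$ be the $\mathbb R_{\rm an}$-definable closure of $\mathcal M\cup\{x,e_1,\dots,e_i\}$. Then each $e_i$ is $\exp a_i$ or $\log a_i$ for some $a_i\in K_{i-1}$, and $f\in K:=K_r$.

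Each $K_i$ is closed under differentiation, by induction. Indeed, $e_i'$ equals $e_ia_i'$ or $a_i'/a_i$. Every element of $K_i$ has the form $F(y)$, where $y$ is a subtuple of $(x,e_1,\dots,e_i)$ that is independent over $\mathcal M$ in $\mathbb R_{\rm an}$ and $F$ is $\mathbb R_{\rm an}$-definable over $\mathcal M$. By independence $F$ is $C^1$ near $y$, so the chain rule applies.

*Step 3: the elements $h^\dagger$, for new $h\in K$, fall into finitely many $\asymp$-classes.* Suppose $h_1,\dots,h_n\in K$ are new and the $h_i^\dagger$ are pairwise inequivalent. Let $w=\prod h_i^{k_i}$, with integers $k_i$ not all zero. Then $w^\dagger=\sum k_ih_i^\dagger\asymp h_j^\dagger$ for some $j$.

If $w\asymp m\in\mathcal M$, then $u=w/m\asymp1$ and $u'=uw^\dagger\asymp h_j^\dagger$, which contradicts Step 1. So every such $w$ is new, and (F2) gives $n\le r+1$.

*Step 4.* Choose a new $h\in K$ with $h^\dagger$ minimal for $\preceq$, and put $b=f/h^\dagger\in K$. If $b$ is not new, $g=\log|h|$ works.

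If $b$ is new, then $u=h^\dagger/b^\dagger\preceq1$ by minimality, so $u'\prec h^\dagger$ by Step 1. For $g=bu$ we get
$$g'=bh^\dagger+bu'=f\,(1+u'/h^\dagger),$$
as required. $\square$

*Proof of Theorem 3.1.* By Tonelli's theorem and induction, we may take $m=1$. Fix $\delta>0$.

Let $(t,x)$ lie in an elementary extension, with $0<f(t,x)<\infty$, and let $\mathcal M$ be the definable closure of $t$. Either $x\in\mathcal M$, so that $x=\zeta(t)$ for a definable function $\zeta$, or Lemma A.1 gives a definable $g$ with
$$e^{-\delta}\le\partial_xg(t,x)/f(t,x)\le e^{\delta}.\tag{1}$$
By the compactness theorem of first-order logic, finitely many functions $\zeta$ and $g$ suffice for all such $(t,x)$.

Cell decomposition now splits each line $\{t\}\times\mathbb R$, definably in $t$, into boundedly many points and open intervals. On each interval, $f\equiv0$, or $f\equiv\infty$, or one $C^1$ function $g(t,\cdot)$ satisfies (1). Assign to an interval $(a,b)$ the value $0$, $\infty$, or $g(t,b-)-g(t,a+)$, respectively. The sum of these values is the required definable function. $\square$

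### A.2 Proof of Theorem 3.2

Write $\lim^*$ for the joint limit as $(\phi,\epsilon)\to(\phi^*,0^+)$. By Assumption 2 and compactness, $H$ is a metric that induces the Euclidean topology on $\Phi$.

**Step 1: Hellinger transforms are tame.** For a vector $z$ of positive rationals summing to one, put
$$\Lambda_z(\phi_1,\dots,\phi_k)=1-\int\prod_jp_{\phi_j}^{z_j}dx .$$
Let $q_j=q(\phi_j,\cdot)$. The inequality of arithmetic and geometric means gives
$$\Lambda_z=\inf_{c\in(0,\infty)^k}\frac{\int\big[\sum_jz_jc_jq_j-\prod_j(c_jq_j)^{z_j}\big]dx}{\int\sum_jz_jc_jq_j\,dx},$$
with the infimum attained at $c_j=1/\int q_j$. Both integrands are nonnegative and definable. Ratios and infima preserve tameness, so $\Lambda_z$ is tame by Theorem 3.1. So is $H=(2\Lambda_{(1/2,1/2)})^{1/2}$.

**Step 2: generic limits.**

**Lemma A.2.** *Let $F:\Phi_0\times(0,1)\to\mathbb R$ be definable. For $\phi^*$ outside a definable set of dimension less than $p$, $F$ is $C^1$ on a set $U\times(0,\epsilon_0)$ with $U$ a neighborhood of $\phi^*$, and $\lim^*F$ exists in $[-\infty,\infty]$.*

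*Proof.* The first claim follows from $C^1$ cell decomposition, by taking $\phi^*$ in an open cell of the base.

For the second, the graph of $F/(1+|F|)$ has dimension $p+1$, so its frontier has dimension at most $p$. Outside a set of $\phi^*$ of dimension less than $p$, the set of cluster values at $(\phi^*,0)$ is therefore finite. By the first claim it is a decreasing intersection of compact connected sets, so it is connected. Hence it is a single point. $\square$

**Lemma A.3.** *For generic $\phi^*$ there are finite $\beta,\gamma\ge0$ such that, for all $r>0$,*
$$\lim\nolimits^*\frac{V(\phi,r\epsilon)}{V(\phi,\epsilon)}=r^\beta,\qquad \lim\nolimits^*\frac{\omega(\phi,r\epsilon)}{\omega(\phi,\epsilon)}=r^\gamma.\tag{2}$$
*For $W=V$ or $W=\omega$, and every $R$,*
$$\lim\nolimits^*\sup_{\phi'\in B(\phi,R\epsilon)}\Big|\frac{W(\phi',\epsilon)}{W(\phi,\epsilon)}-1\Big|=0.\tag{3}$$

*Proof.* Define balls using a definable approximation to $H$, and apply Theorem 3.1 in the case of $V$. For each $\delta=1/j$, this gives a definable $W_\delta$ with
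$$e^{-\delta}W_\delta(\phi,e^{-\delta}\epsilon)\le W(\phi,\epsilon)\le e^\delta W_\delta(\phi,e^\delta\epsilon).$$
Near a point of $\Phi_0$, Assumption 2 gives $V\ge c\epsilon^{p/\kappa}$ and $\omega\ge c\epsilon^{1/\kappa}$ for small $\epsilon$. Both functions are bounded above.

By Lemma A.2, $a=\lim^*\epsilon\,\partial_\epsilon\log W_\delta$ exists generically. L'Hôpital's rule and the last display give
$$a=\lim_{\epsilon\to0}\frac{\log W(\phi^*,\epsilon)}{\log\epsilon}.$$
So $a$ is finite, nonnegative and independent of $\delta$. Integrating the logarithmic derivative gives $\lim^*W_\delta(\phi,r\epsilon)/W_\delta(\phi,\epsilon)=r^a$. It follows that
$$\limsup\nolimits^*|\log(W/W_\delta)|\le(1+a)\delta.\tag{4}$$
Letting $\delta\to0$ proves (2).

If $\phi'\in B(\phi,R\epsilon)$, then $B(\phi',r\epsilon)\subset B(\phi,(r+R)\epsilon)$. By (2), the upper limit of $W(\phi',\epsilon)/W(\phi,\epsilon)$ is at most $((r+R)/r)^a$. Let $r\to\infty$ and exchange $\phi$ and $\phi'$ to get (3). $\square$

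By (2) and boundedness, for $\phi$ in a neighborhood of $\phi^*$ and all $\epsilon>0$,
$$V(\phi,2\epsilon)\le CV(\phi,\epsilon),\qquad\omega(\phi,2\epsilon)\le C\omega(\phi,\epsilon).\tag{5}$$
After shrinking the neighborhood, each $B(\phi,\epsilon)$ is covered by at most $C(\eta)$ balls of radius $\eta\epsilon$. For small $\epsilon$ this is the usual packing argument from (5). For other $\epsilon$ it follows from compactness.

**Step 3: finite configurations.** Let $\mathcal S(\phi,\epsilon)$ be the set $\Phi$ with base point $\phi$, equipped with
$$d=\frac H\epsilon,\qquad E_z=e^{-\Lambda_z/\epsilon^2},\qquad \ell=\frac{\psi-\psi(\phi)}{\omega(\phi,\epsilon)},\qquad\mu=\frac{\mathrm{Leb}}{V(\phi,\epsilon)} .$$
The *coordinates* of a tuple $(\phi_1,\dots,\phi_k)$ are the values of $d$, $E_z$ and $\ell$ on points taken from $\phi,\phi_1,\dots,\phi_k$. We regard them as elements of $[0,\infty]$, $[0,1]$ and $[-\infty,\infty]$.

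**Lemma A.4.** *For generic $\phi^*$, and every continuous function $F$ of finitely many coordinates, $\lim^*\sup_{\phi_1,\dots,\phi_k}F$ exists.*

*Proof.* By the Stone–Weierstrass theorem it suffices to treat a countable family of definable $F$. Replace $H$, $\Lambda_z$ and $\omega$ by their definable approximations. The supremum becomes a definable function of $(\phi,\epsilon)$, so it has a generic limit by Lemma A.2.

By Step 1 and (4), near $(\phi^*,0)$ the replacement multiplies $d$, $\log E_z$ and $\ell$ by factors $e^{O(\delta)}$. Since $F$ is uniformly continuous on a compact space, its change tends to zero uniformly as $\delta\to0$. $\square$

We can now show that $\gamma\ge1$. Let $\chi$ be continuous with $\mathbf 1_{[0,1]}\le\chi\le\mathbf 1_{[0,2]}$. By (5), $\ell$ is bounded on $\{d\le2\}$, so Lemma A.4 applies to $\pm\ell(\phi_1)\chi(d(\phi,\phi_1))$. The two limits sum to at least $2$, so one of them, say the one with the plus sign, is at least $1$.

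Thus from any $\phi$ near $\phi^*$, a move of Hellinger length at most $2\epsilon$ can raise $\psi$ by $(1-o(1))\omega(\phi,\epsilon)$. Make $k$ such moves from $\phi^*$. By (2) and (3), $k\le2(2k)^\gamma$. Since $k$ is arbitrary, $\gamma\ge1$.

**Step 4: existence and uniqueness of the limit.** Take any sequence $(\phi_N,\epsilon_N)\to(\phi^*,0)$, and mark the objects of $\mathcal S(\phi_N,\epsilon_N)$ with a subscript $N$.

Balls of fixed $d_N$-radius are uniformly totally bounded and have bounded $\mu_N$-mass. On such balls the functions $\ell_N$ are bounded. They are asymptotically equicontinuous by (2), (3) and $\gamma>0$.

The functions $E_{z,N}$ are also asymptotically equicontinuous. To see this, let $n=\lceil\epsilon_N^{-2}\rceil$. Then $E_{z,N}$ differs uniformly by $o(1)$ from $(1-\Lambda_z)^n$, the Hellinger transform of the $n$-fold products. For any laws $P_j,P_j'$, Hölder's inequality gives
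$$\Big|\int\prod_j(dP_j)^{z_j}-\int\prod_j(dP'_j)^{z_j}\Big|\le\sum_j\|P_j-P_j'\|_1^{z_j},$$
and for products we have
$$\|P_\phi^{\otimes n}-P_{\phi'}^{\otimes n}\|_1\le2\sqrt n\,H(\phi,\phi').\tag{6}$$

Apply Gromov's compactness theorem (Burago, Burago and Ivanov, 2001, Section 8.1) and the Arzelà–Ascoli argument. Along a subsequence, the structures converge to a proper pointed metric space $(T,d,o)$ carrying continuous functions $E_z,\ell$ and a Radon measure $\mu$.

Explicitly, there are maps $\sigma_N:T\to\Phi$ and Borel maps $\tau_N:B(\phi_N,R_N\epsilon_N)\to T$, with $R_N\to\infty$, that match the base points. On bounded sets they preserve $d$, each $E_z$ and $\ell$ up to $o(1)$, and they are mutually inverse up to $o(1)$. The images of $\mu_N$ under $\tau_N$ converge vaguely to $\mu$. By (2) and (3),
$$\mu\{g':d(g,g')\le r\}=r^\beta\qquad\text{for all }g\in T,\ r>0.\tag{7}$$
By (2), the oscillation of $\ell$ over the ball of radius $r$ about $o$ is $2r^\gamma$.

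Let $T$ and $T'$ be two such limits, possibly from different sequences. Fix a finite tuple in $T$ and finitely many of its coordinates, including the distances to $o$. Apply Lemma A.4 to a continuous function whose unique maximum is at this vector of coordinates. The second sequence then contains tuples whose coordinates converge to the same vector. Since $T'$ is proper, it contains a tuple with exactly these coordinates.

A diagonal argument over a countable dense subset of $T$ and over all coordinates gives an isometric embedding $T\to T'$. It preserves the base point, $\ell$ and every $E_z$. By symmetry there is such an embedding $T'\to T$. Either composition maps each compact ball about the base point isometrically into itself, and hence onto itself. So the embeddings are bijections.

They also preserve $\mu$. Indeed, two Radon measures on a separable metric space are proportional if each gives all balls of equal radius the same finite positive mass (Christensen, 1970). Now use (7).

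The limit is therefore unique up to isomorphism. It follows that the maps $\sigma_N$ and $\tau_N$ can be chosen along every full sequence.

**Step 5: symmetries.** Let $\mathsf S$ be the group of bijections $u$ of $T$ for which there is $t(u)>0$ such that
$$d(ug,ug')=t(u)\,d(g,g'),\qquad E_z\circ u=E_z^{t(u)^2},\qquad \ell\circ u-t(u)^\gamma\ell\ \text{ is constant}.$$
Since $T$ is proper and has more than one point, $\mathsf S$ is locally compact and second countable in the compact-open topology. Let $\mathsf A=\{u:t(u)=1\}$. The stabilizer $\mathsf K$ of $o$ in $\mathsf A$ is compact.

For $g\in T$, we have $\sigma_Ng\to\phi^*$. By (3), $\mathcal S(\sigma_Ng,\epsilon_N)$ converges to $T$ with base point $g$ and function $\ell-\ell(g)$. Uniqueness gives $u\in\mathsf A$ with $uo=g$. So $\mathsf A$ is transitive, and $\mathsf A/\mathsf K$ is homeomorphic to $T$.

By (2), $\mathcal S(\phi_N,\epsilon_N/t)$ converges to $T$ equipped with $td$, $E_z^{t^2}$ and $t^\gamma\ell$. Uniqueness gives $u\in\mathsf S$ with $uo=o$ and $t(u)=t$.

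The stabilizer of $o$ in $\mathsf S$ is thus an extension of $(0,\infty)$ by the compact group $\mathsf K$. One-parameter subgroups lift through such a quotient (Hofmann and Morris, 2007, Chapter 4). Hence there is a continuous one-parameter group $\Delta_t\in\mathsf S$ with $\Delta_to=o$ and $t(\Delta_t)=t$.

**Step 6: the group.** We use the following result.

**(F3)** (Hazod and Siebert, 1986; Siebert, 1986.) Let $(\alpha_t)_{t>0}$ be a continuous one-parameter group of automorphisms of a locally compact group $\mathsf A$. Suppose that it preserves a compact subgroup $\mathsf K$, and that $\alpha_t(u)\mathsf K\to\mathsf K$ as $t\to0$ for every $u$. Then $\mathbb G=\{u:\alpha_t(u)\to e\text{ as }t\to0\}$ is a closed, simply connected nilpotent Lie group, and $\mathsf A=\mathbb G\rtimes\mathsf K$.

Take $\alpha_t(u)=\Delta_tu\Delta_t^{-1}$. The hypothesis holds because $\alpha_t(u)o=\Delta_t(uo)\to o$. So $\mathbb G$ acts simply transitively on $T$, and we identify $g$ with $go$.

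Under this identification, $d$ and $E_z$ are left-invariant, and $\Delta_t$ is the automorphism $\alpha_t$. Also $\ell(gg')=\ell(g)+\ell(g')$ and $\ell\circ\Delta_t=t^\gamma\ell$. By (7) and Christensen's theorem, $\mu$ is a Haar measure.

Finally take $\epsilon_N=N^{-1/2}$. The Hellinger transforms of $\{P_{\sigma_Ng}^{\otimes N}\}$ converge to $E_z$, so these experiments converge to an experiment $\{Q_g\}$ with transforms $E_z$. The two equivalences in the theorem are the identities $E_z\circ u=E_z$ and $E_z\circ\Delta_{\sqrt k}=E_z^k$. Properties 1–3 now follow from Step 4. $\square$

### A.3 Proof of Theorem 4.1

Let $\epsilon_N=N^{-1/2}$ and $\phi_N\to\phi^*$. Expectations are under $P_{\phi_N}^{\otimes N}$. Write $d_N(\phi)=\sqrt NH(\phi_N,\phi)$, and set
$$Z_N(\phi)=\prod_n\frac{p_\phi(X_n)}{p_{\phi_N}(X_n)},\qquad dm_N=\frac{\pi}{\pi(\phi^*)}\,d\mu_N,\qquad D_N(A)=\int_AZ_N\,dm_N .$$
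Thus $\Pi_N(A)=D_N(A)/D_N(\Phi)$. By (6),
$$\mathbb E|Z_N(\phi)-Z_N(\phi')|\le2\sqrt NH(\phi,\phi').\tag{8}$$
By (5), $|\ell_N|\le C(1+d_N)^C$. Also $m_N(d_N\le r)\le Cr^C$ for $r\ge1$, and $m_N(d_N\le r)\ge cr^C$ for $r\le1$. The constants are uniform over $\phi_N$ near $\phi^*$ and large $N$.

**Step 1: posterior tails.** We use the square-root argument of Walker (2004). For $r\ge1$, cover the shell $\{r<d_N\le2r\}$ by at most $C$ balls of Hellinger radius $r\epsilon_N/2$ with centers in the shell.

Hellinger balls of densities are convex. So any mixture over one such ball $A$ is at distance at least $r\epsilon_N/2$ from $P_{\phi_N}$, and its affinity with $P_{\phi_N}$ is at most $1-r^2/(8N)$. Adding one observation multiplies $D_N(A)$ by the likelihood ratio of such a mixture. Conditioning successively gives
$$\mathbb E D_N(A)^{1/2}\le m_N(A)^{1/2}e^{-r^2/8}.$$
Summing over balls and dyadic shells, for each $k$,
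$$\mathbb E\Big(\int_{d_N>r}(1+|\ell_N|)^kZ_N\,dm_N\Big)^{1/2}\le C_ke^{-cr^2}.\tag{9}$$

For $\eta\le1$, (8) shows that the $m_N$-average of $|Z_N-1|$ over $\{d_N\le\eta\}$ has expectation at most $2\eta$. By Markov's inequality,
$$\Pr\{D_N(d_N\le1)<c\eta^C\}\le4\eta.\tag{10}$$
Use $\min(1,y)\le\sqrt y$ and choose $\eta=e^{-c'r^2}$ with $c'$ small. Then (9) and (10) give
$$\mathbb E\,\Pi_N(d_N>r)\le Ce^{-cr^2},\qquad \mathbb E\int|\ell_N|^k\,d\Pi_N\le C_k.\tag{11}$$
The same bounds hold when the prior is restricted to any Borel set containing $\{d_N\le1\}$.

**Step 2: convergence.** For $k(y)$ equal to $1$, $y$ or $\mathbf 1\{y\le0\}$, put
$$I_N(k)=\int k(\ell_N)Z_N\,dm_N,\qquad I(k)=\int k(\ell)Z\,d\mu .$$
The finite-dimensional laws of $Z_N\circ\sigma_N$ converge to those of $Z$. By Fatou's lemma, $\mathbb E|Z(g)-Z(g')|\le2d(g,g')$, so $Z$ has a measurable version. The set $\{\ell=0\}$ is $\mu$-null, because $\ell$ is a nonzero continuous homomorphism on a connected Lie group.

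Fix $R$ and $\eta$. Partition the ball of radius $R$ in $\mathbb G$ into finitely many sets $A_j$ of diameter at most $\eta$ with null boundaries, and pick $g_j\in A_j$. By (8), the part of $I_N(k)$ over $\bigcup_j\tau_N^{-1}A_j$ differs in mean by at most $C_R\eta+o(1)$ from
$$\sum_jZ_N(\sigma_Ng_j)\int_{\tau_N^{-1}A_j}k(\ell_N)\,dm_N.\tag{12}$$
This sum converges in law to $\sum_jZ(g_j)\int_{A_j}k(\ell)\,d\mu$. The latter approximates the corresponding part of $I(k)$ with the same error bound.

So the integrals over bounded regions converge in law. By Fatou's lemma, (9) also holds in the limit, and the argument for (10) gives $I(1)>0$ almost surely. Letting $R\to\infty$, the three variables $I_N(k)$ converge jointly to the $I(k)$.

Taking ratios gives
$$\int\ell_N\,d\Pi_N\Rightarrow\xi,\qquad U_N:=\Pi_N(\psi\le\psi(\phi_N))\Rightarrow U,$$
where the laws of $\xi$ and $U$ do not depend on the sequence $\phi_N$. The moments converge by (11). This proves part 1. Together with (3), it also proves the claim about $\hat\psi_N$ in part 2.

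To see that $\mathbb E\xi^2>0$, pick $g$ with $\ell(g)\ne0$. If $\xi=0$ almost surely, then $\hat\psi_N$ would yield a consistent test between $\sigma_Ne$ and $\sigma_Ng$. This is impossible, because the affinity of the two product laws tends to $e^{-d(e,g)^2/2}>0$.

**Step 3: the lower bound.** Let $\pi^R$ be the prior conditioned on $B_R$, with posterior $\Pi_N^R$ and posterior mean $\hat\psi_N^R$. The maximal risk of any estimator over $B_R$ is at least the $\pi^R$-average risk of $\hat\psi_N^R$.

Let $1\le L<R$ and suppose the true parameter is $\phi\in B_{R-L}$. With the local quantities centered at $\phi$,
$$\frac{|\hat\psi_N-\hat\psi_N^R|}{\omega(\phi,\epsilon_N)}\le\int_{d_N>L}|\ell_N|\,d\Pi_N+\Pi_N(d_N>L)\int|\ell_N|\,d\Pi_N^R .$$
By (11) and the Cauchy–Schwarz inequality, the right side has $L^2$ norm at most $Ce^{-cL^2}$. By (2), $\pi^R(B_{R-L})\to(1-L/R)^\beta$.

Part 1 holds along every sequence, and hence uniformly over $B_R$. Using (3), the lower limit of the normalized Bayes risk is at least
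$$(1-L/R)^\beta\Big(\sqrt{\mathbb E\xi^2}-Ce^{-cL^2}\Big)_+^2 .$$
Taking $L=\sqrt R\to\infty$ proves part 2.

**Step 4: coverage.** Draw $\phi\sim\pi^R$ and then draw the data from $P_\phi$. For large $N$, $\nabla\psi\ne0$ on $B_R$, so the law of $\psi$ under $\Pi_N^R$ has no atoms. Hence $U_N^R=\Pi_N^R(\psi\le\psi(\phi))$ is exactly uniform on $(0,1)$.

Under the same joint law, $U_N=\Pi_N(\psi\le\psi(\phi))$ converges in law to $U$, by the uniformity in Step 2. Moreover
$$\mathbb E|U_N-U_N^R|\le\mathbb E\,\Pi_N(B_R^c)\le Ce^{-cL^2}+1-(1-L/R)^\beta+o(1).$$
Taking $L=\sqrt R\to\infty$ shows that $U$ is uniform. Since $\psi(\phi_N)\in\mathcal C_N$ exactly when $\alpha/2\le U_N\le1-\alpha/2$, part 3 follows. $\square$

### A.4 Proof of Proposition 4.2

Algorithm 1 replaces $m_N$ by the random measure
$$\hat m_N=\frac{1}{\pi(\phi^*)\,M\,V(\phi_N,\epsilon_N)}\sum_{m=1}^M\delta_{\phi^{(m)}} .$$
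This measure is independent of the data and has mean $m_N$. Therefore the expected error in the approximation (12) obeys the same bound. The bound (9) also remains valid, by Jensen's inequality.

Each integral in (12), computed with $\hat m_N$, has its original value as its mean and has variance $O(1/(MV(\phi_N,\epsilon_N)))\to0$. So the three variables $I_N(k)$ computed with $\hat m_N$ have the same joint limit as in Step 2 of Section A.3. This gives the limit law and the coverage. The sufficient condition on $M$ follows from $V(\phi,\epsilon)\ge c\epsilon^{p/\kappa}$. $\square$

### A.5 Proof of Proposition 4.3

Take $\phi_N=\phi^*$. The oscillation of $\ell$ over the ball of radius $r$ about $e$ is $2r^\gamma$, and this ball is invariant under inversion. So the maximum of $\ell$ on it is $r^\gamma$. For each $r>0$, choose $h_r$ with $d(e,h_r)=r$ and $\ell(h_r)=r^\gamma$. Put $h_{-r}=h_r^{-1}$ and $h_0=e$.

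**Part 1.** When $\gamma=1$, we have $|\ell(g)-\ell(g')|\le d(g,g')$. Hence $d(h_s,h_t)=|s-t|$ whenever $s\le0\le t$. Define, in $L^2(dx)$,
$$s_0=\sqrt{p_{\phi^*}},\qquad b_N(\phi)=\sqrt N(\sqrt{p_\phi}-s_0),\qquad v_N=b_N(\sigma_Nh_1).$$
The norms and inner products of the vectors $b_N(\sigma_Ng)$ converge to values determined by $d$. The equality case of the triangle inequality gives
$$\|b_N(\sigma_Nh_t)-tv_N\|\to0\qquad\text{for every }t\in\mathbb R.\tag{13}$$
For any $g$ and $t$, we have $|\ell(g)-t|\le d(g,h_t)=\lim\|b_N(\sigma_Ng)-tv_N\|$. Squaring and letting $t\to\pm\infty$ gives $\langle b_N(\sigma_Ng),v_N\rangle\to\ell(g)$. By equicontinuity,
$$\sup_{\phi\in B_R}|\langle b_N(\phi),v_N\rangle-\ell_N(\phi)|\to0.\tag{14}$$

Since $\sqrt Ns_0+b_N\ge0$, applying (13) with $t=\pm2/\eta$ shows that
$$\|v_N\mathbf 1\{|v_N|>\eta\sqrt Ns_0\}\|\to0$$
for every $\eta>0$. This remains true for some sequence $\eta_N\to0$.

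Let $f_N=v_N/s_0$ where $s_0>0$ and $|v_N|\le\eta_N\sqrt Ns_0$, and let $f_N=0$ elsewhere. Then $\|f_Ns_0-v_N\|\to0$. Since $\langle v_N,s_0\rangle=-\|v_N\|^2/(2\sqrt N)$, we get $\mathbb E_{\phi^*}f_N\to0$ and $\mathbb E_{\phi^*}f_N^2\to1$. Put
$$T_N=\frac1{2\sqrt N}\sum_n\big(f_N(X_n)-\mathbb E_{\phi^*}f_N\big).$$
Expand $p_\phi=(s_0+b_N(\phi)/\sqrt N)^2$ and use $|f_N|\le\eta_N\sqrt N$. Uniformly over $B_R$,
$$\mathbb E_\phi T_N=\langle f_Ns_0,b_N(\phi)\rangle+O(\eta_NR^2)=\ell_N(\phi)+o(1),\qquad \mathrm{Var}_\phi T_N\le\tfrac14+o(1),$$
where we used (14). Applying part 2 of Theorem 4.1 to the estimator $\psi(\phi^*)+\omega_NT_N$ gives $\mathbb E\xi^2\le1/4$.

Under $P_{\phi^*}$, Lindeberg's theorem gives $T_N\Rightarrow\mathcal N(0,1/4)$. The quadratic mean expansion (13), together with $|f_N|=o(\sqrt N)$, gives Le Cam's expansion
$$\log Z_N(\sigma_Nh_t)=4tT_N-2t^2+o_P(1).$$
So the subfamily indexed by $t$ is locally asymptotically normal. By part 1 of Theorem 4.1, $\xi_N=(\hat\psi_N-\psi(\phi^*))/\omega_N$ is a regular estimator of $t$ in this subfamily.

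The convolution theorem (Bickel et al., 1993, Section 2.3) states that $\xi_N-T_N$ and $T_N$ are then asymptotically independent. Since $\mathbb E\xi^2\le1/4$, the first of these tends to zero in probability. This proves part 1, with $\varphi_N=\frac12\sqrt N\omega_N(f_N-\mathbb E_{\phi^*}f_N)$.

**Part 2.** Suppose the limit is finite. Then there is $K$ such that, for every $R$, the normalized risk over $B_R$ is at most $K^2$ along a subsequence.

Fix $r$, take $R=r+1$, and compare $\phi^*$ with $\phi'=\sigma_Nh_r$. Let $a=|\mathbb E_{\phi'}\varphi_N-\mathbb E_{\phi^*}\varphi_N|$. Both biases are at most $K\omega_N$, so
$$a\ge(r^\gamma-2K-o(1))\,\omega_N .$$
Under both laws, the standard deviation of $\varphi_N$ is at most $K\omega_N\sqrt N$. The Cauchy–Schwarz inequality gives
$$a\le H(\phi^*,\phi')\,(2K\omega_N\sqrt N+a),$$
so $a\le(2Kr+o(1))\omega_N$. Hence $r^\gamma\le2K(1+r)$ for all $r$, which is impossible when $\gamma>1$. $\square$

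### A.6 Proof of Proposition 5.1

Assumption 1 is immediate. The maps $(u,w)\mapsto(u+a,w+bu+c)$ preserve area. Under composition they form the Heisenberg group $\mathbb H$, with
$$(a,b,c)(a',b',c')=(a+a',\,b+b',\,c+c'+ba').$$
Extend the model to all of $\mathbb H$. Then $H$ is left-invariant.

If $g$ preserves the density, it preserves $\rho$. It then fixes the origin, so $a=c=0$, and $u^4+(w+bu)^2=u^4+w^2$ forces $b=0$. Hence the model is identifiable.

Conjugation by $(u,w)\mapsto(tu,t^2w)$ gives the automorphisms $\delta_t(a,b,c)=(ta,tb,t^2c)$. Put $F_t=\rho^{-1}e^{-t^4\rho^4/2}$, and let $c_0$ be the normalizing constant of the density. A change of variables gives
$$H(e,\delta_tg)^2=c_0\,t\,\|F_t-F_t\circ g^{-1}\|_{L^2}^2 .$$
The area of $\{\rho\le r\}$ is proportional to $r^3$, so $F_0=\rho^{-1}$ is locally square integrable.

For $g$ in a compact set and large $\rho$, we have $|\rho\circ g^{-1}-\rho|\le C$. Also $|dF_t/d\rho|\le C\rho^{-2}$ uniformly in $t$. So $|F_t-F_t\circ g^{-1}|\le C\rho^{-2}$ for large $\rho$, and this bound is square integrable at infinity. Therefore, as $t\to0$ and uniformly for $g$ in compact sets,
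$$H(e,\delta_tg)/\sqrt t\ \longrightarrow\ d_*(e,g):=\sqrt{c_0}\,\|F_0-F_0\circ g^{-1}\|_{L^2}.$$
The limit is continuous, is positive for $g\ne e$, and satisfies $d_*(e,\delta_tg)=\sqrt t\,d_*(e,g)$. It defines a proper left-invariant metric that induces the topology of $\mathbb H$. In particular $H(e,g)\asymp(|a|+|b|+|c|^{1/2})^{1/2}$ near $e$, so Assumption 2 holds with $\kappa=1/4$.

At an interior point $\phi^*$, the maps $g\mapsto\phi^*\delta_{1/N}(g)$ show that $(\Phi,\sqrt NH,\phi^*)$ converges to $(\mathbb H,d_*,e)$. Hence $(\mathbb G,d)$ is isometric to $(\mathbb H,d_*)$.

An isometry between connected nilpotent Lie groups, with left-invariant metrics inducing their topologies, is a translation composed with a group isomorphism (Kivioja and Le Donne, 2017). So $\mathbb G\cong\mathbb H$. $\square$
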